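# A Stein Effect for Order Restricted Location Parameters: Optimal Risk Reduction and Proper Bayes Minimax Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous estimation of $k\ge2$ location parameters, known to satisfy a partial order, is considered under weighted squared error loss in a general location model with finite fourth moments. Isotonic regression and mixed estimators gain almost nothing over the best location equivariant estimator (BLEE) when the parameters are well separated. We determine exactly what can be gained there. A risk reduction of inverse square order is asymptotically attainable if, and only if, it satisfies a Hardy inequality on the order cone. It is then attainable by order preserving estimators that dominate the BLEE everywhere. For the simple order, the James–Stein constant $(k-3)^2$ is replaced by the optimal constant $(k^2-3)^2$, which a closed form estimator attains under normality. Under a condition on the characteristic function, we also prove that a proper Bayes, admissible and minimax estimator exists for every $k\ge3$ and every nontrivial order. In the normal model no proper Bayes minimax estimator exists for $k=2$, and without an order restriction the threshold is known to be five.

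**Keywords:** Admissible estimators; BLEE; Hardy inequality; Isotonic regression; Minimax estimators; Mixed estimators; Proper Bayes estimators.

## 1. Introduction

Let $X=(X_1,\dots,X_k)$, $k\ge2$, have a Lebesgue density $f(x-\theta)$, where $f$ is known and $\theta\in\mathbb R^k$ is unknown. Prior knowledge often orders some of the $\theta_i$. Mean responses, for instance, may be known to increase with the dose (the simple order), or to be at least that of a control (the tree order). The problem is to use such knowledge to improve on the BLEE. General accounts are given by Robertson et al. (1988) and van Eeden (2006).

One line of work modifies the BLEE when it violates the order. Katz (1963) introduced mixed estimators for this purpose, and Kumar and Sharma (1988) studied them for normal means. Garg and Misra (2023) treated a general bivariate model and found the estimators that are admissible within the mixed class.

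A second line uses the uniform prior on the restricted space. The resulting estimator is minimax for $k=2$ and certain densities (Blumenthal and Cohen (1968)), and for every $k$ in the spherical normal model (Hartigan (2004)). Tsukuma and Kubokawa (2008) showed that shrinkage improves it in the normal model when $k\ge3$. Shrinkage versions of the restricted maximum likelihood estimator were given by Sengupta and Sen (1991). Far inside the order cone, all these estimators behave as if no order were known. They reduce to the BLEE or to an ordinary estimator of James–Stein type.

The results of Garg and Misra (2023) suggest that something is being missed. In each of their examples the best mixing constant tends to $-\infty$ as the parameters separate, so the best mixed estimator pushes the two estimates *apart*. But a mixed estimator can do so only on the rare event that the order is violated. This raises two questions. How much is the order worth when repulsion is allowed at every sample point? And does a general location model have Bayes estimators that dominate the BLEE and are admissible among all estimators?

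We answer these questions for arbitrary partial orders and arbitrary dependence.

1. The attainable risk reductions of inverse square order are characterized by a Hardy inequality (Theorem 3.1), and the optimal constant is found (Theorem 3.2).
2. With uncorrelated errors of equal variance, $k$ simply ordered parameters behave like $k^2$ unrestricted ones. The optimal reduction is $(k^2-3)^2\sigma^4/\sum_i(\theta_i-\bar\theta)^2$, and Theorem 4.1 gives a closed form estimator attaining it under normality. Theorem 4.2 finds the sharp minimax improvement under a bound on the range, for large $k$.
3. Under a condition met by the normal, exponential and many other models, proper Bayes minimax estimators exist whenever $k\ge3$ and at least one inequality is known (Theorem 5.1). The threshold is sharp under normality (Theorem 5.2). For unrestricted normal means it is five (Strawderman (1971, 1972)). We know of no earlier proper Bayes minimax estimator under an order restriction.

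Several of our tools have a history. The link between risk improvement and elliptic operators goes back to Stein (1956) and Brown (1971, 1979), and risks at infinity were studied by Berger (1976). Closest to Section 3 is the second order theory of Levit (1980, 1982), Bickel (1981) and Melkman and Ritov (1987), based on Dirichlet eigenvalues and positive solutions. That theory is asymptotic, whereas we need exact domination on the whole closed cone, including ties. The Hardy constant of the simple order cone is that of antisymmetric functions (Hoffmann-Ostenhof and Laptev (2021)). Section 5 combines the restricted Bayes problem of Hodges and Lehmann (1952) with a weighted estimate in the spirit of Agmon (1982).

Section 2 collects definitions and auxiliary results. Section 3 contains the general characterization, Section 4 treats the simple order, and Section 5 deals with proper Bayes minimax estimators.

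## 2. Some Definitions and Auxiliary Results

Put $Z=X-\theta$. The following assumption is in force throughout.

**Assumption D1.** $E|Z|^4<\infty$.

After subtracting constants from the $X_i$, we may suppose that $EZ=0$, so that $X$ is the BLEE. The covariance matrix $\Sigma$ of $Z$ is nonsingular, because $Z$ has a density. The loss is
$$\|a-\theta\|^2=\sum_{i=1}^k p_i(a_i-\theta_i)^2,\qquad p_i>0.$$
We write $\langle\cdot,\cdot\rangle$ for the corresponding inner product and $|\cdot|$ for the Euclidean norm. Define
$$M=\Sigma\,\mathrm{diag}(p_1,\dots,p_k)\,\Sigma .$$

Let $\prec$ be a strict partial order on $\{1,\dots,k\}$ with at least one comparable pair, labelled so that $i\prec j$ implies $i<j$. Put
$$d(\theta)=\min_{i\prec j}(\theta_j-\theta_i),\qquad \Theta_0=\{d\ge0\},\qquad \Omega=\{d>0\},\qquad v_i=i-\tfrac{k+1}2 .$$
Then $d(\theta+Av)\ge A$ for $\theta\in\Theta_0$ and $A>0$. Let $\Pi$ be the projection onto $\Theta_0$ for the norm $\|\cdot\|$. The isotonic regression estimator is $\hat X=\Pi(X)$, and we set $r=\hat X-X$.

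The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the model and on fixed auxiliary functions, but never on $\theta$, $A$ or $n$.

**Definition 2.1.** The *gain* of an estimator $\delta$ is $G(\theta,\delta)=E\|Z\|^2-E_\theta\|\delta-\theta\|^2$. We write $G_0(\theta)=G(\theta,\hat X)$.

The BLEE is minimax on $\Theta_0$ (Marchand and Strawderman (2012); this also follows from Lemma 2.2). Hence $\delta$ is minimax if, and only if, $G(\cdot,\delta)\ge0$ on $\Theta_0$. The next three properties are standard.

**P1.** Applying $\Pi$ to an estimate never increases its loss at any $\theta\in\Theta_0$. Also $\langle r,\hat X\rangle=0$, and $\langle r,\eta\rangle\ge0$ for all $\eta\in\Theta_0$. Consequently
$$G_0(\theta)=E\|r\|^2+2E\langle r,\theta\rangle\ge E\|r\|^2. \tag{2.1}$$

**P2.** For a finite measure $\nu$, let $m_\nu=f*\nu$. The Bayes estimator is $\delta_\nu(x)=x-((zf)*\nu)(x)/m_\nu(x)$, where $zf$ denotes the function $z\mapsto zf(z)$. With $J(\nu)=\int\|\delta_\nu(x)-x\|^2m_\nu(x)\,dx$, every estimator satisfies
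$$\int G(\theta,\delta)\,d\nu=J(\nu)-\int\|\delta-\delta_\nu\|^2m_\nu\,dx. \tag{2.2}$$

**P3.** Let $C\ne\mathbb R^m$ be an open convex polyhedral cone. Let $\lambda_1(C)$ be the first Dirichlet eigenvalue of its intersection with the unit sphere, with $\lambda_1=0$ if $m=1$. The largest $\kappa$ such that
$$\kappa\int\varphi^2|\xi|^{-2}d\xi\le4\int|\nabla\varphi|^2d\xi\qquad\text{for all }\varphi\in C_c^\infty(C)$$
is $(m-2)^2+4\lambda_1(C)$. This follows by substituting $\varphi=|\xi|^{1-m/2}\psi(\log|\xi|,\xi/|\xi|)$. If a homogeneous harmonic polynomial of degree $N$ is positive in $C$ and vanishes on its boundary, then $\lambda_1=N(N+m-2)$, so that $\kappa=(m-2+2N)^2$.

We also use two classical theorems. The first is the Allegretto–Piepenbrink theorem (see Pinchover and Tintarev (2007)). The second is a form of Wiener's Tauberian theorem (see Rudin (1962), Section 7.2).

**Proposition 2.1.** *Let $g$ be locally Hölder continuous on $\Omega$, and suppose that*
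$$\int g\varphi^2\le4\int\nabla\varphi^\top M\nabla\varphi\qquad\text{for all }\varphi\in C_c^\infty(\Omega). \tag{2.3}$$
*Then $4\,\mathrm{tr}(M\nabla^2u)+gu=0$ has a positive $C^2$ solution in $\Omega$.*

**Proposition 2.2.** *Let $I$ be a closed ideal of the convolution algebra $L^1(\mathbb R^k)$. If the Fourier transforms of its members have no common zero other than the origin, then $I$ contains every $q\in L^1$ with $\int q=0$.*

The following lemma shows that the gain of isotonic regression controls its bias.

**Lemma 2.1.** *$E\|r\|\le KG_0(\theta)$ for all $\theta\in\Theta_0$.*

**Proof.** Each difference $Z_i-Z_j$ is nondegenerate with mean zero. So there is $a>0$ with $P(Z_i-Z_j>a)>0$ whenever $i\prec j$.

If $d(\theta)\ge a$, a ball of fixed radius $c$ about $\theta$ lies in $\Theta_0$. By P1, $\langle r,\theta\rangle\ge c\|r\|$, and (2.1) gives the claim.

Otherwise $\theta_j-\theta_i<a$ for some $i\prec j$. Then $r_j-r_i\ge X_i-X_j\ge Z_i-Z_j-a$, so $E\|r\|^2\ge c$. Therefore $E\|r\|\le(E\|r\|^2)^{1/2}\le c^{-1/2}G_0(\theta)$. ∎

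The next lemma is of the type proved by Melkman and Ritov (1987). It does not involve the order and holds for every $k\ge1$.

**Lemma 2.2.** *Let $\varphi\in C_c^\infty(\mathbb R^k)$, and let $\nu_t$ have density $t^{-k}\varphi^2(\theta/t)$. Then*
$$\limsup_{t\to\infty}t^2J(\nu_t)\le4\int\nabla\varphi^\top M\nabla\varphi .$$

**Proof.** Let $Z'$ be an independent copy of $Z$, and put $U=\varphi(\xi-Z/t)$ and $U'=\varphi(\xi-Z'/t)$. Then $t^2J(\nu_t)=\int I_t\,d\xi$, where $I_t=t^2\|E(ZU^2)\|^2/E(U^2)$ and $0/0=0$. Since $E(ZU^2)=E[Z(U-U')(U+U')]$, the Cauchy–Schwarz inequality gives
$$I_t\le D_t:=4t^2E[\|Z\|^2(U-U')^2].$$
By D1, $D_t$ converges pointwise to the integrable function $D=4E[\|Z\|^2(\nabla\varphi^\top(Z-Z'))^2]$. Moreover $\int D_t\le\int D$, because $\int(\varphi(\xi+a)-\varphi(\xi))^2d\xi\le\int(a^\top\nabla\varphi)^2$.

Where $\varphi\ne0$, we have $I_t\to4\|\Sigma\nabla\varphi\|^2=4\nabla\varphi^\top M\nabla\varphi$. Almost everywhere on $\{\varphi=0\}$ the gradient vanishes, and there $I_t\le D_t\to0$. Fatou's lemma, applied to $D_t-I_t$, completes the proof. ∎

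## 3. A General Result on the Attainable Risk Reduction

Call $F\in C^3(\Omega)$ *regular* if $|\nabla^jF|\le Kd^{-j}$ for $j=1,2,3$. For such $F$ and $A\ge1$, define
$$\delta_{F,A}=\Pi\big(\hat X+\Sigma\nabla F(\hat X+Av)\big),\qquad g_F=-2\,\mathrm{tr}(M\nabla^2F)-\nabla F^\top M\nabla F .$$
The map $F\mapsto g_F$ is concave, and $g_{2\log u}=-4\,\mathrm{tr}(M\nabla^2u)/u$. The following bound holds uniformly up to the boundary of the cone.

**Lemma 3.1.** *Let $F$ be regular. For all $A\ge1$ and $\theta\in\Theta_0$, with $y=\theta+Av$,*
$$G(\theta,\delta_{F,A})\ge\Big(1-\frac KA\Big)G_0(\theta)+g_F(y)-\frac K{A\,d(y)^2}.$$

**Proof.** Put $h=\Sigma\nabla F$, $H=\Sigma\nabla^2F(y)$, $D=d(y)\ge A$ and $e=\hat X-\theta=Z+r$. By P1, $\|e\|\le\|Z\|$ and
$$G(\theta,\delta_{F,A})\ge G_0(\theta)-2E\langle e,h(y+e)\rangle-E\|h(y+e)\|^2. \tag{3.1}$$
We claim that
$$\|h(y+e)-h(y)\|\le\frac{K\|Z\|}{AD},\qquad \|h(y+e)-h(y)-He\|\le\frac{K\|Z\|^2}{AD^2}. \tag{3.2}$$
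If $\|Z\|\le cD$ with $c$ small, then $d\ge D/2$ on the segment from $y$ to $y+e$, and Taylor's theorem gives (3.2). If $\|Z\|>cD$, we use $d(y+e)\ge A$. Both values of $h$ are then bounded by $K/A$, while $\|He\|\le K\|Z\|/D^2$, and (3.2) follows again.

Since $Ee=Er$ and $\|h(y)\|\le K/D$, the right side of (3.1) is at least
$$G_0(\theta)-2\langle Er,h(y)\rangle-2E\langle e,He\rangle-\|h(y)\|^2-\frac K{AD^2}.$$
By Lemma 2.1, $|\langle Er,h(y)\rangle|\le KG_0(\theta)/A$. By (2.1),
$$|E\langle e,He\rangle-E\langle Z,HZ\rangle|\le\frac{KE(\|r\|\|Z\|)}{D^2}\le\frac{K\sqrt{G_0(\theta)}}{D^2}\le\frac KA\Big(G_0(\theta)+\frac1{D^2}\Big).$$
Finally, $-2E\langle Z,HZ\rangle-\|h(y)\|^2=g_F(y)$. ∎

**Definition 3.1.** A *profile* is a nonnegative function $g\in C^2(\Omega)$ such that $g(t\theta)=t^{-2}g(\theta)$ for $t>0$, and $|\nabla^jg|\le Kd^{-2-j}$ for $j=0,1,2$.

**Theorem 3.1.** *For a profile $g$, the following are equivalent.*

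**(a)** *The Hardy inequality (2.3) holds.*

**(b)** *For every $\varepsilon\in(0,1)$ there are $A\ge1$ and an estimator $\delta$ with values in $\Theta_0$ such that*
$$G(\theta,\delta)>(1-\varepsilon)\{G_0(\theta)+g(\theta+Av)\}\qquad\text{for all }\theta\in\Theta_0 .$$

**(c)** *For every $\varepsilon\in(0,1)$ there is an estimator $\delta$ such that $\liminf_{t\to\infty}t^2G(t\theta,\delta)\ge(1-\varepsilon)g(\theta)$, uniformly on compact subsets of $\Omega$.*

**Proof.** Since $t^2g(t\theta+Av)=g(\theta+Av/t)$, (b) implies (c).

Suppose that (c) holds, and let $\varphi\in C_c^\infty(\Omega)$. By (2.2), $\int G(t\theta,\delta)\varphi^2(\theta)\,d\theta\le J(\nu_t)$. Multiply by $t^2$, use Lemma 2.2, and let $\varepsilon\to0$. This gives (a).

Suppose that (a) holds, and take $u$ from Proposition 2.1. Rescale the ball of radius $c\,d(y)$ about $y\in\Omega$ to the unit ball. The rescaled equation has coefficients bounded in $C^2$, uniformly in $y$. Harnack's inequality and the interior Schauder estimates (Gilbarg and Trudinger (2001), Chapters 6 and 8) give
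$$|\nabla^ju(y)|\le Ku(y)\,d(y)^{-j},\qquad j=1,2,3.$$
Thus $F_0=2\log u$ is regular and $g_{F_0}=g$.

Let $F_1$ be the average of $\log(\theta_j-\theta_i)$ over the pairs $i\prec j$. It is regular. For a linear form $s=a^\top\theta$ we have $g_{\log s}=a^\top Ma/s^2$, so concavity gives $g_{F_1}\ge c/d^2$. Hence $F=(1-\varepsilon)F_0+\varepsilon F_1$ satisfies
$$g_F\ge(1-\varepsilon)g+c\varepsilon/d^2.$$
By Lemma 3.1, $\delta_{F,A}$ satisfies (b) for all large $A$. ∎

To express the value of the order by one number, measure the spread of $\theta$ by
$$|\theta|_M^2=\min_{b\in\mathbb R}(\theta-b\mathbf 1)^\top M^{-1}(\theta-b\mathbf 1).$$
The cone $M^{-1/2}\Omega$ is the product of the line spanned by $M^{-1/2}\mathbf 1$ and a cone $C$ in its orthogonal complement.

**Theorem 3.2.** *Let $\kappa=(k-3)^2+4\lambda_1(C)$. Then*
$$\sup_\delta\ \liminf_{\theta\in\Theta_0,\ |\theta|_M\to\infty}|\theta|_M^2\,G(\theta,\delta)=\kappa .$$
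*The supremum is unchanged if it is restricted to estimators that take values in $\Theta_0$ and have smaller risk than the BLEE at every point of $\Theta_0$.*

**Proof.** Since $|\theta|_M\ge c\,d(\theta)$, the function $g=\kappa'/|\theta|_M^2$ is a profile for each $\kappa'>0$. In the coordinates $M^{-1/2}\theta$, inequality (2.3) for $g$ is equivalent to the inequality of P3 on $C$, with $m=k-1$. One implication is Fubini's theorem. The other follows from product test functions stretched along the line. So (2.3) holds exactly when $\kappa'\le\kappa$. Part (b) of Theorem 3.1 now gives the lower bound, and the implication (c) ⇒ (a) gives the upper bound. ∎

**Remark 3.1.** **(a)** Suppose that $\delta=X$ whenever $X\in\Theta_0$, as is true of every mixed estimator. Then $G(\theta,\delta)\le E[\|Z\|^2;\ |Z|\ge d(\theta)/2]=o(d(\theta)^{-2})$. Such an estimator attains no positive fraction of $\kappa$.

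**(b)** The estimators in Theorem 3.1(b) keep all but a fraction $\varepsilon$ of the gain of $\hat X$ at every $\theta$. We do not claim that they dominate $\hat X$.

### 3.1. Applications

**Example 3.1.1.** Consider the bivariate model of Garg and Misra (2023). Put $\lambda=\theta_2-\theta_1$ and $\tau_i=\mathrm{Cov}(Z_i,Z_2-Z_1)$. Here $\kappa=1$ and $|\theta|_M^2=\lambda^2/(p_1\tau_1^2+p_2\tau_2^2)$, so the optimal gain for large $\lambda$ is $(p_1\tau_1^2+p_2\tau_2^2)/\lambda^2$. Taking $F=\log\lambda$ in Lemma 3.1 gives
$$\delta_i=\hat X_i+\frac{\tau_i}{\hat X_2-\hat X_1+A},\qquad G(\theta,\delta)\ge\Big(1-\frac KA\Big)\Big\{G_0(\theta)+\frac{p_1\tau_1^2+p_2\tau_2^2}{(\lambda+A)^2}\Big\}.$$
For the bivariate normal model, $\tau_1=\rho\sigma_1\sigma_2-\sigma_1^2$ and $\tau_2=\sigma_2^2-\rho\sigma_1\sigma_2$. For independent exponential errors with scales $\sigma_i$, $\tau_1=-\sigma_1^2$ and $\tau_2=\sigma_2^2$. In both models the gain of every mixed estimator is exponentially small in $\lambda$.

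**Example 3.1.2.** For $k=3$, $C$ is a planar wedge of some angle $\omega$, and $\kappa=(2\pi/\omega)^2$. Suppose that $\Sigma=\sigma^2I$ and the weights are equal. Then $\kappa=36$ for the simple order, $\kappa=9$ for the tree order, and $\kappa=4$ for a single inequality.

## 4. Risk Reduction under the Simple Order

In this section $\Theta_0=\{\theta_1\le\dots\le\theta_k\}$, $\Sigma=\sigma^2I$ and $p_i=1$. The polynomial $\prod_{i<j}(\theta_j-\theta_i)$ is harmonic of degree $N=k(k-1)/2$. It is positive in $\Omega$, vanishes on the boundary, and is constant along $\mathbf 1$. By P3, $\kappa=(k-3+2N)^2$. Thus the optimal gain in Theorem 3.2 is
$$\frac{(k^2-3)^2\sigma^4}{|\theta-\bar\theta\mathbf 1|^2}.$$
James–Stein shrinkage towards the grand mean, available for $k\ge4$, gives the same expression with $k-3$ in place of $k^2-3$. Under normality the optimal constant is attained exactly.

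**Theorem 4.1.** *Let $X\sim N_k(\theta,\sigma^2I)$, $k\ge2$ and $A\ge10$. Put $Y=\hat X-\bar X\mathbf 1+A\sigma v$, and let $\delta$ be the isotonic regression of the vector with coordinates*
$$\hat X_i+\sum_{j\ne i}\frac{2\sigma^2}{Y_i-Y_j}-\frac{(k^2-3)\sigma^2Y_i}{|Y|^2}.$$
*Then, for all $\theta\in\Theta_0$,*
$$G(\theta,\delta)\ge\Big(1-\frac{7.3}A-\frac{26}{A^2}\Big)G_0(\theta)+\frac{(k^2-3)^2\sigma^4}{\big(|\theta-\bar\theta\mathbf 1|+A\sigma|v|+\sigma\sqrt k\big)^2}>0,$$
*where $|v|^2=k(k^2-1)/12$.*

**Proof.** Take $\sigma=1$, and put $\gamma=k^2-3$ and $\zeta=\pi^2/6$. For an interval $B$ of indices, define
$$H_i^B=\sum_{j\in B,\,j\ne i}\frac1{Y_i-Y_j}\quad(i\in B),\qquad S^B=\sum_{i<j\text{ in }B}\frac1{(Y_j-Y_i)^2}.$$
We omit $B$ when it contains all indices. Then
$$|H^B|^2=2S^B,\qquad Y^\top H=N. \tag{4.1}$$
The first identity holds because the cyclic sum of $1/((a-b)(a-c))$ over three distinct numbers is zero. The correction added to $\hat X$ is $h=2H-\gamma Y/|Y|^2$, a bounded Lipschitz function of $X$.

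Call the level sets of $\hat X$ blocks. Let $Q$ be the matrix that averages over each block, and let $q=k-\mathrm{tr}\,Q=\sum_B(|B|-1)$. Almost everywhere the Jacobian of $\hat X$ is $Q$ (see Meyer and Woodroofe (2000)), and that of $Y$ is the projection $Q-\mathbf 1\mathbf 1^\top/k$. The identity of Stein (1981) gives $E(r^\top Z)=-Eq$. As $r^\top X=-|r|^2$, we obtain $0\le E(r^\top\theta)=Eq-E|r|^2$. With (2.1), this yields
$$E|r|^2\le Eq\le G_0(\theta). \tag{4.2}$$
By P1 and Stein's identity,
$$G(\theta,\delta)\ge G_0(\theta)-2E(r^\top h)-E\big(2\,\mathrm{div}_Xh+|h|^2\big). \tag{4.3}$$

We first bound $r^\top h$. By P1, $r^\top Y=A\,r^\top v\ge0$, so $r^\top h\le2r^\top H$. If $\eta$ is increasing on a block $B$ and zero elsewhere, then $\hat X+t\eta\in\Theta_0$ for small $t>0$, and so $r^\top\eta\ge0$. For $j\notin B$, the map $i\mapsto1/(Y_i-Y_j)$ is decreasing on $B$. Interactions between different blocks therefore contribute a nonpositive amount to $r^\top H$. Since $Y_j-Y_i\ge A(j-i)$ for $i<j$,
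$$\sum_BS^B\le\zeta q/A^2. \tag{4.4}$$
Hence $r^\top H\le|r|(2\zeta q)^{1/2}/A$ by (4.1). Using (4.2),
$$2E(r^\top h)\le4\sqrt{2\zeta}\,Eq/A\le7.3\,G_0(\theta)/A. \tag{4.5}$$

Next, differentiation gives
$$-\mathrm{div}_Xh\ge2\sum_{i<j}\frac{Q_{ii}+Q_{jj}-2Q_{ij}}{(Y_j-Y_i)^2}+\frac{\gamma(k-3-q)}{|Y|^2}.$$
Write each numerator in the sum as $2-(1-Q_{ii})-(1-Q_{jj})-2Q_{ij}$. Since $\sum_i(1-Q_{ii})=q$, the two middle terms remove at most $2\zeta q/A^2$ from the sum. For $i\ne j$, $2Q_{ij}$ is at most one within a block and is zero otherwise. By (4.4), the last term removes at most $\zeta q/A^2$. So the sum is at least $2S-3\zeta q/A^2$.

By (4.1), $|h|^2=8S+(\gamma^2-4\gamma N)/|Y|^2$. The terms in $S$ cancel, and $k-3+2N=\gamma$. Therefore
$$-2\,\mathrm{div}_Xh-|h|^2\ge\frac{\gamma^2}{|Y|^2}-\Big(\frac{2\pi^2}{A^2}+\frac{2\gamma}{|Y|^2}\Big)q\ge\frac{\gamma^2}{|Y|^2}-\frac{26q}{A^2}. \tag{4.6}$$
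The last step uses $|Y|\ge A|v|$ and $2\gamma/|v|^2=24(k^2-3)/(k(k^2-1))\le6$.

Finally, $E|Y|^{-2}\ge(E|Y|)^{-2}$ and $E|Y|\le|\theta-\bar\theta\mathbf 1|+A|v|+\sqrt k$. Substituting (4.5) and (4.6) into (4.3), and using (4.2), completes the proof. ∎

**Remark 4.1.** Let $\theta_i=i\Delta\sigma$ with $\Delta>0$ fixed, and take $A=10$. As $k\to\infty$, Theorem 4.1 removes at least the fraction $12/(\Delta+10)^2+o(1)$ of the total risk $k\sigma^2$. The fraction removed by the James–Stein estimator tends to zero.

For large $k$ there is a sharp result without normality. The constant in it comes from the ground state energy of impenetrable particles on a line (Girardeau (1960)).

**Theorem 4.2.** *Let $Z_1,Z_2,\dots$ be independent with a common density, mean zero, variance $\sigma^2$ and finite fourth moment.*

**(a)** *For each $\varepsilon\in(0,1)$ there is $A$ such that, for all large $k$, some order preserving estimator satisfies*
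$$G(\theta,\delta)\ge(1-\varepsilon)\frac{4\pi^2}3\,\frac{\sigma^4k^3}{(\theta_k-\theta_1+Ak)^2}\qquad\text{for all }\theta\in\Theta_0 .$$

**(b)** *As $k\to\infty$ and $V/k\to\infty$, the minimax risk over $\{\theta\in\Theta_0:\theta_k-\theta_1\le V\}$ is*
$$k\sigma^2-\Big(\frac{4\pi^2}3+o(1)\Big)\frac{\sigma^4k^3}{V^2}.$$

**Proof.** **(a)** First consider $L$ ordered parameters, with range $s=\theta_L-\theta_1$. The function $\Psi=\prod_{i<j}\sin(\pi(\theta_j-\theta_i)/\ell)$ is positive on $\Omega\cap\{s<\ell\}$. It is a constant multiple of $\det[\exp(2\pi\sqrt{-1}\,v_i\theta_j/\ell)]$, so $-\Delta\Psi=E_L\ell^{-2}\Psi$, where $E_L=\pi^2L(L^2-1)/3$. For test functions supported in that set,
$$\int|\nabla\varphi|^2-E_L\ell^{-2}\int\varphi^2=\int\Psi^2|\nabla(\varphi/\Psi)|^2\ge0 .$$

We remove the support condition by the standard IMS localization (Cycon et al. (1987)). Fix $\tau>0$ and $\chi\in C_c^\infty(-\tau,0)$ with $\int\chi^2=1$. For $\varphi\in C_c^\infty(\Omega)$, apply the last inequality to $\varphi\,\chi(\log s-t)$ with $\ell=e^t$, and integrate over $t\in\mathbb R$. On the support, $s<\ell<se^\tau$. Since $|\nabla\log s|^2=2/s^2$, we get
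$$\int|\nabla\varphi|^2\ge\Big(e^{-2\tau}E_L-2\int\chi'^2\Big)\int\frac{\varphi^2}{s^2}.$$
Choose $\tau$ small and then $L$ large. Theorem 3.1, with $M=\sigma^4I$, gives an estimator in dimension $L$ whose gain is at least $(1-\varepsilon/2)(4\pi^2/3)\sigma^4L^3/(s+AL)^2$.

Use this estimator on each of $n=\lfloor k/L\rfloor$ consecutive groups of $L$ coordinates. Leave the remaining coordinates unchanged, and project onto $\Theta_0$. The ranges $s_b$ of the groups sum to at most $\theta_k-\theta_1$. By convexity,
$$\sum_b(s_b+AL)^{-2}\ge n^3/(\theta_k-\theta_1+Ak)^2.$$
This proves (a) for large $k$.

**(b)** The upper bound on the minimax risk follows from (a). For the lower bound, fix $L$. Split the indices into $n=\lceil k/L\rceil$ consecutive groups of size at most $L$, and put $\ell=V/n$.

For $m\le L$, the function $\det[\sin(\pi i\theta_j)]_{i,j\le m}$ is a Dirichlet eigenfunction of the simplex $\{0<\theta_1<\dots<\theta_m<1\}$, with eigenvalue $\pi^2\sum_{i\le m}i^2$. So that simplex supports a test function $\varphi_m$ with $\int\varphi_m^2=1$ and $\int|\nabla\varphi_m|^2\le\pi^2\sum_{i\le L}i^2+1$.

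Give the groups independent priors. If the $b$th group has size $m$, use the density $\varphi_m^2$, rescaled and translated so that its coordinates lie in $((b-1)\ell,b\ell)$. The resulting prior is supported on the given parameter set. The functional $J$ is additive over independent groups and invariant under translation. As $\ell\to\infty$, Lemma 2.2 bounds it by
$$\frac{4\sigma^4n^3}{V^2}\Big(\pi^2\sum_{i\le L}i^2+1+o(1)\Big).$$
The minimax risk is at least $k\sigma^2$ minus this quantity. Since $n\sim k/L$, letting $L\to\infty$ completes the proof. ∎

Without the order, Lemma 2.2 applied to each coordinate bounds the uniform gain over $[0,V]^k$ by $(4\pi^2+o(1))\sigma^4k/V^2$. In the regime of (b), the order thus multiplies the attainable gain by a factor of order at least $k^2$.

## 5. Proper Bayes Minimax Estimators of Order Restricted Parameters

We return to a general partial order, a general density and general weights.

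**Assumption D2.** The gradient of the characteristic function of $Z$ vanishes only at the origin.

The next lemma says that a prior under which the BLEE is nearly Bayes has posterior covariance close to $\Sigma$.

**Lemma 5.1.** *Suppose that D2 holds. Let $E_n$ denote expectation when $\theta$ has a probability law $\bar\nu_n$, is independent of $Z$, and $X=\theta+Z$. Let $\Gamma_n$ be the conditional covariance matrix of $Z$ given $X$. If $J(\bar\nu_n)\to0$, then $E_n|\Gamma_n-\Sigma|^2\to0$.*

**Proof.** The set $I=\{q\in L^1:\int|q*\bar\nu_n|\to0\}$ is a closed ideal. Since $J(\bar\nu_n)=E_n\|E_n(Z\mid X)\|^2$,
$$\int|(z_if)*\bar\nu_n|=E_n|E_n(Z_i\mid X)|\to0 .$$
So $z_if\in I$ for each $i$. By D2 and Proposition 2.2, $I$ contains each function $(z_iz_j-\Sigma_{ij})f$. Hence $E_n(ZZ^\top\mid X)\to\Sigma$ in mean, and $\Gamma_n\to\Sigma$ in probability. Finally, $|\Gamma_n|^2\le KE_n(|Z|^4\mid X)$, and these variables are uniformly integrable by D1. ∎

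**Theorem 5.1.** *Suppose that D2 holds and $k\ge3$. Let $\nu_0$ be any probability law on $\Theta_0$ with a positive density and finite second moments. There is a finite measure $\mu$ on $\Theta_0$ such that the Bayes estimator for $\nu_0+\mu$ dominates the BLEE. This estimator is proper Bayes, order preserving, minimax, and admissible among all estimators.*

**Proof.** The cone $\Omega$ lies in a half-space, whose Hardy constant is $k^2$ by P3 with $N=1$. So the profile $k^2/(\theta^\top M^{-1}\theta)$ satisfies (2.3). Since $k^2\ge9$, Theorem 3.1 gives $A$ and an estimator $\delta^*$ such that, on $\Theta_0$,
$$G(\theta,\delta^*)\ge\frac8{w(\theta)},\qquad w(\theta)=(\theta+Av)^\top M^{-1}(\theta+Av).$$
By (2.2), every finite measure $\nu$ on $\Theta_0$ therefore satisfies
$$J(\nu)\ge8\int w^{-1}d\nu. \tag{5.1}$$

Write $f_\theta=f(\cdot-\theta)$. The map $\theta\mapsto f_\theta$ is continuous in $L^1$, and $P_\theta(m_{\nu_0}(X)=0)=0$ for $\nu_0$-almost all $\theta$. It follows that
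$$P_\theta(m_{\nu_0}(X)>0)=1\qquad\text{for every }\theta\in\Theta_0. \tag{5.2}$$

*Step 1: finitely many constraints.* Let $\theta^1,\theta^2,\dots$ be dense in $\Theta_0$. Choose $\mu_n$ to minimize $J(\nu_0+\mu)$ over finite measures $\mu$ on $\{\theta^1,\dots,\theta^n\}$. A minimizer exists, because the objective is lower semicontinuous by Fatou's lemma and coercive by (5.1). Put $\nu_n=\nu_0+\mu_n$ and $\delta_n=\delta_{\nu_n}$.

Let $\epsilon_\theta$ be the unit mass at $\theta$. Pointwise optimization over the estimator in (2.2) gives
$$\frac{J(\nu_n+s\epsilon_\theta)-J(\nu_n)}s=E\|Z\|^2-\int\|\delta_n-\theta\|^2\frac{m_{\nu_n}f_\theta}{m_{\nu_n}+sf_\theta}\,dx .$$
By (5.2) and monotone convergence, this tends to $G(\theta,\delta_n)$ as $s\downarrow0$. If $\theta$ is an atom of $\mu_n$, small negative $s$ are also allowed, and dominated convergence gives the same limit. Minimality thus yields
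$$G(\theta^i,\delta_n)\ge0\ \ (i\le n),\qquad G(\cdot,\delta_n)=0\ \ \mu_n\text{-a.e.},\qquad J(\nu_n)\le J(\nu_0). \tag{5.3}$$

*Step 2: the masses $T_n=\nu_n(\Theta_0)$ are bounded.* Suppose instead that $T_n\to\infty$ along a subsequence. Use the notation of Lemma 5.1 with $\bar\nu_n=\nu_n/T_n$. Then $J(\bar\nu_n)=J(\nu_n)/T_n\to0$, so that lemma applies. Put $W=E_n(w(\theta)\mid X)$. Jensen's inequality and (5.1) give $E_n(1/W)\le E_n(1/w)\to0$.

Apply (5.1) and (2.2) to the finite measure $w\nu_n$ and the estimator $\delta_n$. The marginal density for this measure is $Wm_{\nu_n}$. Its Bayes estimator is $\delta_n-\mathrm{Cov}_n(Z,w\mid X)/W$. Therefore
$$8T_n\le J(w\nu_n)\le E\|Z\|^2\int w\,d\nu_0+T_n\,E_n\frac{\|\mathrm{Cov}_n(Z,w\mid X)\|^2}W, \tag{5.4}$$
where (5.3) has removed the integral of $wG(\cdot,\delta_n)$ against $\mu_n$.

Put $\bar y=E_n(\theta+Av\mid X)$ and $\tilde Z=Z-E_n(Z\mid X)$. Then $\theta+Av=\bar y-\tilde Z$, and expanding the quadratic $w$ gives
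$$W=\bar y^\top M^{-1}\bar y+\mathrm{tr}(M^{-1}\Gamma_n),\qquad \mathrm{Cov}_n(Z,w\mid X)=-2\Gamma_nM^{-1}\bar y+R_n,$$
where $R_n=E_n\{\tilde Z(\tilde Z^\top M^{-1}\tilde Z)\mid X\}$. By the definition of $M$, $\|\Sigma M^{-1}\bar y\|^2=\bar y^\top M^{-1}\bar y\le W$. Hence
$$\|2\Gamma_nM^{-1}\bar y\|/\sqrt W\le2+K|\Gamma_n-\Sigma| .$$
By the Cauchy–Schwarz inequality,
$$\frac{\|R_n\|^2}W\le K\,E_n(|Z|^4\mid X)\,\frac{\mathrm{tr}(M^{-1}\Gamma_n)}W .$$
The last ratio is at most one and tends to zero in probability. The conditional expectation before it is uniformly integrable. So $E_n(\|R_n\|^2/W)\to0$.

By Lemma 5.1, the last expectation in (5.4) has upper limit at most $4$. Dividing (5.4) by $T_n$ gives $8\le4$, a contradiction.

*Step 3: passage to the limit.* Along a subsequence, $\mu_n$ converges vaguely to a finite measure $\mu$ on $\Theta_0$. Put $\nu=\nu_0+\mu$. For every $q\in L^1$, $q*\nu_n\to q*\nu$ locally in $L^1$. This is clear for continuous $q$ of compact support, and it extends by approximation because the masses are bounded.

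Take $q=f$ and $q=z_if$, and pass to a further subsequence. By (5.2), $\delta_n\to\delta_\nu$ almost surely under each $P_\theta$, $\theta\in\Theta_0$. Fatou's lemma and (5.3) give $G(\theta^i,\delta_\nu)\ge0$ for all $i$. Risk functions are lower semicontinuous, by Fatou's lemma and the continuity of $\theta\mapsto f_\theta$. Hence $G(\cdot,\delta_\nu)\ge0$ on $\Theta_0$. The gain is positive somewhere, since its integral against $\nu$ is $J(\nu)>0$.

As a posterior mean, $\delta_\nu$ takes values in $\Theta_0$. Its Bayes risk is finite. By (2.2) and (5.2), it is the unique Bayes estimator up to sets that are null under every $P_\theta$, $\theta\in\Theta_0$. It is therefore admissible. ∎

The proof needs a Hardy constant larger than $4$. For $k=2$ the constant equals $4$, and the conclusion fails under normality.

**Theorem 5.2.** *Let $X\sim N_2(\theta,\Sigma)$ with $\theta_1\le\theta_2$. For any $\Sigma$ and any weights, no proper Bayes estimator is minimax.*

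**Proof.** Suppose that $\delta_\nu$ is minimax for a probability law $\nu$. Put $F=\log m_\nu$, so that $\delta_\nu=X+\Sigma\nabla F(X)$.

We have $ce^{-K|x|^2}\le m_\nu(x)\le K$ and, for small $c$, $E(e^{c|Z|^2}\mid X=x)\le K/m_\nu(x)$. By Jensen's inequality, $E(|Z|^2\mid X=x)\le K(1+|x|^2)$. So $F$ and its first two derivatives grow at most quadratically. Stein's identity then gives $G(\theta,\delta_\nu)=E_\theta\,g_F(X)$, with $g_F$ defined by the formula of Section 3.

Let $\bar F(\theta)=E_\theta F(X)$ and $u=e^{\bar F/2}$. By concavity, $g_{\bar F}(\theta)\ge E_\theta\,g_F(X)\ge0$ on $\Theta_0$. Thus $\mathrm{tr}(M\nabla^2u)\le0$ there. Also $u^2(\theta)\le E_\theta\,m_\nu(X)$, so $u^2$ is integrable.

After a linear change of coordinates, $u$ is positive and continuous on the half-plane $\{\xi_2\ge0\}$ and superharmonic inside it. The function $\xi_2/|\xi|^2$ is harmonic away from the origin, and vanishes on the rest of the boundary line and at infinity. The minimum principle gives $u\ge c\,\xi_2/|\xi|^2$ for $|\xi|\ge1$. The square of this lower bound is not integrable, a contradiction. ∎

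### 5.1. Applications

**Example 5.1.1.** Every nonsingular normal law satisfies D2. So, for any known covariance matrix, any weights and any nontrivial partial order, a proper Bayes minimax estimator of $k$ normal means exists if, and only if, $k\ge3$.

**Example 5.1.2.** For independent components, D2 holds if each marginal characteristic function has no zeros and its logarithmic derivative vanishes only at $0$. For a centred gamma error with shape $\alpha$ and unit scale, this derivative is $\mathrm i\alpha\{(1-\mathrm it)^{-1}-1\}$. Theorem 5.1 therefore covers ordered exponential location parameters. It covers Laplace and logistic errors in the same way.

**Example 5.1.3.** Under the loss $\sum_ip_i(\log a_i-\log\beta_i)^2$, ordered scale parameters $\beta_i$ become ordered location parameters on taking logarithms. Consider independent gamma observations with known shapes $\alpha_i$, and let $\psi$ be the digamma function. Then $\Sigma=\mathrm{diag}(\psi'(\alpha_i))$. The logarithmic derivatives of the characteristic functions are $\mathrm i\{\psi(\alpha_i+\mathrm it)-\psi(\alpha_i)\}$, which are nonzero for $t\ne0$ because $\mathrm{Im}\,\psi(\alpha_i+\mathrm it)\ne0$. Theorems 3.1, 3.2 and 5.1 thus apply to this scale model under the logarithmic loss.
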